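# The Price of Asynchrony in Stochastic Gradient Tracking: A Tight Exponent and a Single-Root Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The R-FAST method of Zhu, Tian, Huang, Xu and He runs stochastic gradient tracking on $n$ nodes without synchronization. The constants in its known guarantees are of order $\bar m^{-\Theta(n(T+D))}$, where $\bar m$ is the smallest mixing weight, $T$ the activation window and $D$ the maximum delay. We determine how much of this cost is real. On every admissible topology we reduce the constants to $\bar m^{-O(T+D)}$, and we show that this exponent has the optimal order. We then prove that the constants are polynomial in $T$ and $D$ if and only if each of the two communication graphs has exactly one root. Any admissible network can be put in this form by changing the weights of one node. The upper bounds cover strongly convex and non-convex objectives. On spanning trees with balanced node speeds, adding a local moving average yields linear speedup after a polynomial transient.

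## I. Introduction

Large learning tasks are often spread over machines that differ in speed and communicate over unreliable links. In the standard formulation, $n\ge2$ nodes solve
$$\min_{x\in\mathbb R^p}F(x)\triangleq\sum_{i=1}^nf_i(x),$$
where node $i$ can only sample gradients of $f_i$.

For this problem, Zhu et al. [1] proposed R-FAST, which tolerates stragglers, delays, packet losses and heterogeneous data. Their main theorems state geometric convergence to a neighborhood of the optimum for strongly convex $F$, and an $O(1/\sqrt K)$ rate for non-convex $F$. The step sizes and constants involve powers of
$$\bar m^{-((2n-1)T+nD)}.$$
Since $T\ge n$ and $\bar m\le1/2$, this number exceeds $2^{n^2}$ even without delays. We ask whether it reflects the method or only its analysis. Our contributions are as follows.

1) **A tight exponent over general topology.** For the same algorithm and assumptions, we prove both theorems with constants $\bar m^{-O(T+D)}$ (Theorems 1 and 2). The strongly convex error floor also becomes proportional to the step size. A lower bound $\bar m^{-\Omega(T+D)}$ shows that the non-convex exponent is optimal up to an absolute factor (Theorem 3).

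2) **An exact criterion for polynomial complexity.** If both graphs have a single root, all constants are polynomial in $T$, $D$ and a hitting time $H$. For *every* other admissible pair of weight matrices, the cost is exponential in $D$, already on a noiseless scalar quadratic (Corollary 2).

3) **Linear speedup on spanning trees.** With a local moving average of the gradients, the leading term on spanning trees depends on neither the topology nor the delay. For balanced node speeds it equals the optimal rate of serial SGD with the same number of samples (Corollary 1).

## II. Related Work

### A. On Asynchronous Methods

R-FAST combines Push-Pull [2] with the running-sum tracker of ASY-SONATA [3]. The analyses closest to ours [1], [3]–[5] use delay-augmented graphs and obtain exponentially large constants. Spiridonoff et al. [6] prove an asymptotically network-independent rate for asynchronous gradient-push on strongly convex problems, and leave the size of the transient open. Zhou and Pu [7] point out how small the step sizes in [1], [5] are. They obtain polynomial constants for a method without tracking, on undirected graphs and at the slower rate $K^{-1/3}$.

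Amelie SGD [8] and Ringleader ASGD [9] attain optimal time complexities in their own models. The former collects a minibatch at a common iterate, and the latter uses a server. We do not improve their bounds in those models. Our subject is asynchronous tracking, in which every node updates after every sample. To our knowledge, neither polynomial guarantees nor exponential lower bounds were known for R-FAST.

### B. On Network Dependence

For synchronous updates, linear speedup is known for Push-Pull on static digraphs [10], on spanning trees with a polynomial transient [11], and for tracking with time-varying doubly stochastic weights [12]. It can fail on time-varying digraphs [13]. These results do not cover delayed asynchronous updates.

Several of our ingredients are classical. We read stochastic matrices as random walks and use Doeblin coupling. Exponentially weighted maxima come from small-gain analyses [3], [16]. Feeding momentum into a tracker appears in [17], [18]. Slow consensus on time-varying graphs is shown in [14], and our lower bounds build on the observation in [15] that delayed nodes can swap values instead of averaging them. The new steps are a scheduling argument that removes the factor $n$ from the exponent, an order-preserving coupling for a single root, and an instability construction for arbitrary weights.

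## III. Preliminary

### A. Network Model

The *$W$-chain* moves from node $i$ to node $j$ with probability $w_{ij}$. The *$A$-chain* moves from $j$ to $i$ with probability $a_{ij}$. Let $\mathcal R_W$ and $\mathcal R_A$ be the sets of nodes that the respective chain can reach from every node. In the terminology of [1], these are the roots of $\mathcal G(W)$ and $\mathcal G(A^\top)$. A nonempty root set is the unique closed communicating class of its chain.

**Assumption 1 (Weights).** $W$ is row-stochastic, $A$ is column-stochastic, both have positive diagonals, and all their nonzero entries are at least $\bar m$.

**Assumption 2 (Graphs).** There is a common root $r\in\mathcal R_W\cap\mathcal R_A$.

### B. Single-Rooted Weights

**Definition 1.** The pair $(W,A)$ is *single-rooted* if $\mathcal R_W=\mathcal R_A=\{r\}$, or equivalently $w_{rr}=a_{rr}=1$. It is *acyclic* if, in addition, the graph of $A$ has no cycles other than self-loops. We write $H$ for the largest expected hitting time of $r$, over both chains and all starting nodes, rounded up.

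**Remark 1.** Replacing row $r$ of $W$ and column $r$ of $A$ by unit vectors makes any admissible pair single-rooted and leaves $H$ unchanged. Two spanning trees of depth at most $d$, with weights $1/2$ at the non-root nodes, form an acyclic pair with $H\le2d$.

## IV. The R-FAST Algorithm

We state the method with an averaging parameter $\beta\in(0,1]$. **The choice $\beta=1$ is R-FAST** [1, Algorithm 2]. We allow any $v_i^0$, whereas [1] takes $v_i^0=0$. A superscript $k$ denotes the value before iteration $k$, and negative superscripts denote initial values.

> **Algorithm 1.** Choose $x_i^0,v_i^0$. Set $z_i^0=h_i^0=\beta\nabla f_i(x_i^0;\zeta_i^0)$ and $\rho_{ij}^0=\tilde\rho_{ij}^0=0$. At iteration $k$, only node $i=i^k$ updates:
>
> (S1) $v_i^{k+1}=x_i^k-\gamma z_i^k$.
>
> (S2) $x_i^{k+1}=w_{ii}v_i^{k+1}+\sum_{j\ne i}w_{ij}v_j^{k-d^k_{v,j}}$.
>
> (S3) $h_i^{k+1}=(1-\beta)h_i^k+\beta\nabla f_i(x_i^{k+1};\zeta_i^{k+1})$.
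>
> (S4) $z_i^{k+1/2}=z_i^k+\sum_{j\ne i}\big(\rho_{ij}^{k-d^k_{\rho,j}}-\tilde\rho_{ij}^k\big)+h_i^{k+1}-h_i^k$.
>
> (S5) $z_i^{k+1}=a_{ii}z_i^{k+1/2}$. For $j\ne i$: $\rho_{ji}^{k+1}=\rho_{ji}^k+a_{ji}z_i^{k+1/2}$ and $\tilde\rho_{ij}^{k+1}=\rho_{ij}^{k-d^k_{\rho,j}}$.

**Assumption 3 (Schedule).** Every node is activated in each window of $T\ge n$ iterations, and all delays lie in $[0,D]$. As in [1], the schedule is treated as deterministic and nodes use the newest packet received. Thus $k-d^k_{\rho,j}$ is nondecreasing along the activations of each node.

## V. Convergence Analysis

**Assumption 4 (Smoothness).** Each $\nabla f_i$ is $L_i$-Lipschitz, $L\triangleq\sum_iL_i$, and $F^\star\triangleq\inf F>-\infty$.

**Assumption 5 (Noise).** Given all earlier samples, each stochastic gradient is unbiased with variance at most $\sigma^2$.

Let $\mathcal X_0$ be the convex hull of the points $x_i^0,v_i^0$, and let $R_0$ be its diameter. Put
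$$\Delta\triangleq\max_{\mathcal X_0}F-F^\star,\qquad S_0\triangleq LR_0+\sum_i\|\nabla f_i(x_i^0)\|.$$
Suppose each window of $T$ iterations contains between $\underline b\ge1$ and $\bar b$ activations of $r$. The values $\underline b=1$, $\bar b=T$ are always valid.

We write $\|X\|_{\mathbb E}=(\mathbb E\|X\|^2)^{1/2}$. The symbol $\lesssim$ and, outside Appendix D, the letters $C,c_0$ refer to absolute constants. Set
$$P\triangleq3T+D,\qquad\eta\triangleq\bar m^{14P}.$$
All upper bounds hold for any applicable row of Table I and any $\beta\in[8T/\tau,1]$. In the first row, every entry and its reciprocal is at most $\bar m^{-O(T+D)}$.

**Table I. Constants of the analysis**

| Weights | $\tau$ | $q$ | $Q$ | $\omega$ | $V$ |
|---|---|---|---|---|---|
| general | $\lceil35nP/\eta\rceil$ | $\eta$ | $\tau$ | $\eta/\tau$ | $\tau$ |
| single-rooted | $32HP$ | $\underline b\tau/(2T)$ | $2\bar b\tau/T$ | $1$ | $H$ |
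| acyclic | $32HP$ | $\underline b\tau/(2T)$ | $2\bar b\tau/T$ | $1$ | $1$ |

**Sketch of Proofs.**

i) We express the iterates through two random walks on the activations. The schedule determines when a walk moves, but its sequence of nodes is a fixed Markov chain.

ii) We show that both walks forget their past within about $\tau$ iterations and that they overlap.

iii) This gives one descent inequality over blocks of $\tau$ iterations, from which both theorems follow.

### A. Random-Walk Representation

The *events* of node $j$ form a set $\mathcal E_j$. They are its activations together with an initial event $o_j$ at time $-1$. We identify an event with its time. We write $s^-$ and $s^+$ for the previous and next events of the same node, and $s^{+a}$ for the $a$-th next one. The gradient sampled at $s\in\mathcal E_j$ is $g^s=\nabla f_j(x_j^{s+1})+\epsilon^s$. The direction used at iteration $k$ is $u^k\triangleq z_{i^k}^k$.

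**Forward walk.** From an activation $s$ of node $j$, choose $i$ with probability $a_{ij}$. If $i=j$, the walk *holds* and moves to $s^+$. Otherwise it *jumps* to the first activation $k$ of $i$ with $k-d^k_{\rho,j}>s$. From $o_j$ it always holds. Let $\Phi(k,s)$ be the probability that the walk from $s$ enters $k$ by a hold. It vanishes for $s\ge k$.

**Backward walk.** From the first activation of node $i$, the walk terminates at time $-1$ with value $x_i^0$. From a later activation $l$ of $i$, choose $j$ with probability $w_{ij}$. If $j=i$, the walk holds and moves to $l^-$. Otherwise it jumps to the last activation of $j$ before time $l^--d^{l^-}_{v,j}$. If there is none, it terminates at time $-1$ with value $v_j^0$. Let $\Psi(l,t)$ be the probability that the walk from $l$ visits activation $t$, and let $\pi(l)\in\mathcal X_0$ be its mean terminal value.

For both walks, Assumption 3 gives:
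$$\text{a hold changes the time by at most }T,\text{ and a jump by at most }P-T.\tag{1}$$

**Lemma 1.** Let $c_1(k,s)=\Phi(k,s)-\Phi(k,s^+)$ and $c(k,s)=\beta\sum_{a\ge0}(1-\beta)^ac_1(k,s^{+a})$. Let $l$ be the first activation of $i$ at or after $k$. Then
$$u^k=\sum_j\sum_{s\in\mathcal E_j}c(k,s)g^s,\qquad x_i^k=\pi(l)-\gamma\sum_{t<k}\Psi(l,t)u^t.$$

*Proof.* The difference of running sums in (S4) adds up $a_{ij}z_j^{s+1/2}$ over exactly those activations $s$ of $j$ whose jump to $i$ lands at $k$. The term $z_i^k$ is the contribution of the hold. Hence each increment of $h_j$, including its initial value, is transported according to the law of the forward walk. So $u^k$ is the sum of these increments with weights $\Phi(k,s)$. Summation by parts gives $u^k=\sum_j\sum_{s\in\mathcal E_j}c_1(k,s)h_j^{s+1}$, and expanding (S3) gives the first identity.

For the second, note that $x_i^k=x_i^l$ and unroll (S1)–(S2). The walk from $l$ visits no time in $[k,l)$. ∎

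**Proposition 1.** Under Assumptions 1–3, there are deterministic $\psi_k,\xi_k\in[0,1]$ and $y^0\in\mathcal X_0$ with the following properties.

(P1) For every interval $I$ of $\tau$ iterations,
$$q\le\sum_{k\in I}\psi_k\le Q,\qquad\sum_{k\in I}\psi_k\xi_k\ge\omega\sum_{k\in I}\psi_k.$$

(P2) For all $l\ge k\ge0$,
$$\|\pi(l)-y^0\|\lesssim R_0e^{-k/\tau},\qquad\sum_{t<k}|\Psi(l,t)-\psi_t|\,e^{(k-t)/\tau}\lesssim Q.$$

(P3) For all $j$ and $k$,
$$\sum_{s\in\mathcal E_j}|c(k,s)|e^{4(k-s)/\tau}\lesssim V,\qquad\Big|\sum_{s\in\mathcal E_j}c(k,s)-\xi_k\Big|\lesssim Ve^{-k/\tau},\qquad\max_s|c(k,s)|\lesssim\beta V.$$

*Proof.* Appendices A and B prove (P1), (P2) and the first two bounds of (P3) with $c_1$ in place of $c$. We pass from $c_1$ to $c$ here.

The third bound follows from $|c(k,s)|\le\beta\sum_{s'\in\mathcal E_j}|c_1(k,s')|$. The first follows because $s^{+a}-s\le aT$ and $\beta\sum_a(1-\beta)^ae^{4aT/\tau}\le\beta/(1-e^{-\beta/2})\le3$.

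For the second, let $N(s)\ge(s+1)/T$ count the events of $j$ before $s$. Then
$$\Big|\sum_sc(k,s)-\sum_sc_1(k,s)\Big|\le\sum_s|c_1(k,s)|(1-\beta)^{N(s)+1}\le\sum_s|c_1(k,s)|e^{-s/\tau}\lesssim Ve^{-k/\tau}.\quad∎$$

Define $y^{k+1}=y^k-\gamma\psi_ku^k$, and put
$$G_k=\|\nabla F(y^k)\|_{\mathbb E},\qquad\delta_m=\mathbb EF(y^{m\tau})-F^\star,\qquad N_m=\sum_{m\tau\le k<(m+1)\tau}\psi_k,$$
$$\alpha=\gamma LQV,\qquad\Sigma^2=\beta V^2n\sigma^2.$$

**Lemma 2 (Block descent).** There is $c_0\in(0,1]$ such that, under Assumptions 1–5 and
$$0<\gamma\le\frac{c_0\,\omega}{LQV},\tag{2}$$
we have, for all $m\ge0$,
$$\delta_{m+1}\le\delta_m-\gamma N_m\Big(\frac\omega2G_{m\tau}^2-C\alpha\Sigma^2-\frac{C}{\omega}V^2S_0^2e^{-2m}\Big).\tag{3}$$
Moreover, for all $i$ and $m\tau\le k<(m+1)\tau$,
$$L\|x_i^k-y^{m\tau}\|_{\mathbb E}\lesssim G_{m\tau}+\alpha\Sigma+S_0e^{-m}.\tag{4}$$

*Proof.* See Appendix C. ∎

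**Remark 2.** A tracker contains old samples, so its noise is correlated with the current iterate. The descent argument in [1] drops the resulting cross term. We bound it in (12), and we use none of the estimates of [1].

### B. Strongly Convex: Geometric Convergence

**Theorem 1.** Let Assumptions 1–5 and (2) hold, and let $F$ be $\mu$-strongly convex with minimizer $x^\star$. Then, for all $i$ and $k$,
$$\mathbb E\|x_i^k-x^\star\|^2\lesssim\frac1\mu\Big(\Delta+\frac{VS_0^2}L\Big)\exp\Big(-\frac{\gamma\mu\omega q}{\tau}k\Big)+\frac{QV^3}{\omega}\cdot\frac{\gamma L\beta n\sigma^2}{\mu^2}.$$

*Proof.* Put $a_m=\gamma\mu\omega N_m$, $a=\gamma\mu\omega q$ and $\Xi=C\alpha\Sigma^2/(\omega\mu)$. Then $a\le a_m\le1$. Using $G_{m\tau}^2\ge2\mu\delta_m$ and (2) in (3) gives
$$\delta_{m+1}-\Xi\le(1-a_m)(\delta_m-\Xi)+CVS_0^2e^{-2m}/L.$$
Taking positive parts and iterating yields $\delta_m\lesssim\Xi+e^{-am}(\Delta+VS_0^2/L)$.

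Now take $m=\lfloor k/\tau\rfloor$. The claim follows from (4), together with $\|y^{m\tau}-x^\star\|_{\mathbb E}^2\le2\delta_m/\mu$, $G_{m\tau}^2\le2L\delta_m$ and $\mu\le L$. ∎

**Remark 3.** The error floor in [1, Theorem 1] stays bounded away from zero as $\gamma\downarrow0$. Ours is $O(\gamma)$, so every accuracy is attainable. For acyclic weights and $\sigma=0$, the error bound halves every $O((\bar b/\underline b)H(T+D)L/\mu)$ iterations at the largest step size in (2).

### C. Non-Convex: Sublinear Convergence

Let $\bar x^k$ be the average of the $x_i^k$, and define
$$\mathcal M^k\triangleq\mathbb E\|\nabla F(\bar x^k)\|^2+L^2\max_i\mathbb E\|x_i^k-\bar x^k\|^2.$$
The expected merit function of [1] is at most $\max\{1,n/L^2\}\mathcal M^k$.

**Theorem 2.** Under Assumptions 1–5 and (2), for every $K\ge1$,
$$\frac1K\sum_{k<K}\mathcal M^k\lesssim\frac{\tau}{\omega q}\cdot\frac{\Delta}{\gamma K}+\frac{Q^2V^3}{\omega q}\cdot\gamma L\beta n\sigma^2+\frac{\tau QV^2}{\omega^2q}\cdot\frac{S_0^2}K.$$

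*Proof.* Let $M=\lceil K/\tau\rceil$. Summing (3) and using (P1) gives
$$\omega q\sum_{m<M}G_{m\tau}^2\lesssim\Delta/\gamma+QM\alpha\Sigma^2+QV^2S_0^2/\omega.$$
By (4), $\mathcal M^k\lesssim G_{m\tau}^2+\alpha^2\Sigma^2+S_0^2e^{-2m}$ on block $m$. Each block contains at most $2K/M$ indices below $K$, and $1/M\le\tau/K$. Combining these bounds proves the claim. ∎

**Corollary 1.** Let the weights be acyclic, $\Delta>0$ and $\chi=\bar b/\underline b$. With $\gamma=\frac1{LQ}\min\{c_0,\sqrt{\tau L\Delta/(\beta n\sigma^2K)}\}$,
$$\frac1K\sum_{k<K}\mathcal M^k\lesssim\chi\left(\sqrt{\frac{L\Delta n\sigma^2\,\beta\tau}{K}}+\frac{H(T+D)(L\Delta+S_0^2)}K\right).$$
Here $\beta\tau\lesssim H(T+D)$ for R-FAST, and $\beta\tau=8T$ for $\beta=8T/\tau$.

*Proof.* Substitute $\omega=V=1$ and $Q/q=4\chi$ in Theorem 2. ∎

**Remark 4.** Suppose $T,D=O(n)$, $\chi=O(1)$ and $\beta=8T/\tau$. For the averaged objective $F/n$, with $\bar L=L/n$ and $\bar\Delta=\Delta/n$, the leading term is $\sqrt{\bar L\bar\Delta\sigma^2/K}$. This is the optimal rate for $K$ samples in total [19]. With the normalized problem constants fixed, it dominates after $O(nH^2)$ iterations per node. On a binary tree this is $O(n\log^2n)$, and plain R-FAST loses at most a factor $O(\sqrt{\log n})$ in the leading term.

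### D. Lower Bounds

**Definition 2.** The *price of asynchrony* $\Lambda^\star(W,A,T,D)$ is the infimum of all $\Lambda\ge1$ for which R-FAST satisfies
$$\frac1K\sum_{k<K}\mathcal M^k\le\Lambda\Big(\frac\Delta{\gamma K}+\gamma Ln\sigma^2+\frac{S_0^2}K\Big)\tag{5}$$
for all admissible problems, initial points and schedules, all $0<\gamma\le1/(\Lambda L)$, and all $K\ge1$.

**Theorem 3.**

(i) For all $n\ge3$, $T\ge2n$, $D\ge0$ and $0<\bar m\le1/2$, some admissible pair has $\Lambda^\star\ge\frac1{64}\bar m^{-(T+D)/36}$.

(ii) Let $(W,A)$ be admissible and not single-rooted. There are $\gamma_0,\vartheta\in(0,1)$ and $D_0$, depending only on $(W,A)$, with the following property. For $T\ge n$ and $D\ge D_0$, there are a schedule and a noiseless instance with $F(x)=x^2/2$, $L=1$, $\Delta=1/2$ and $S_0\le2$ on which R-FAST has
$$\sum_{k\ge0}\mathcal M^k\ge\vartheta^{-D}\qquad\text{for all }\gamma\in[\vartheta^D,\gamma_0].$$
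If exactly one of $\mathcal R_W,\mathcal R_A$ is a singleton, the iterates are in fact unbounded.

*Proof.* See Appendix D. ∎

**Corollary 2.** Under Assumptions 1 and 2:

(a) $\Lambda^\star\le\bar m^{-O(T+D)}$. For $n\ge3$ and $T\ge2n$, the order of this exponent is optimal in the worst case over the weights.

(b) If $(W,A)$ is single-rooted, then $\Lambda^\star\lesssim H^4T(T+D)$. If it is acyclic, then $\Lambda^\star\lesssim HT(T+D)$.

(c) If $(W,A)$ is not single-rooted, then $\Lambda^\star\ge e^{cD}$ for all large $D$, where $c=c(W,A)>0$.

*Proof.* Parts (a) and (b) follow from Theorem 2, Theorem 3(i) and Table I with $\underline b=1$, $\bar b=T$. For (c), suppose (5) holds and take $\gamma=\min\{\gamma_0,1/\Lambda\}$ in Theorem 3(ii). Then either $\gamma<\vartheta^D$ or $\vartheta^{-D}\le\Lambda(1/(2\gamma)+4)\le5\Lambda^2/\gamma_0$. For large $D$, each alternative forces $\Lambda$ to be exponential in $D$. ∎

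## VI. Conclusion

The worst-case exponent of R-FAST has order $T+D$, and the exponential cost disappears exactly when both graphs have a single root. We have not optimized the absolute constant in the exponent, so the gain over general topology is an asymptotic one in $n$. We also do not claim that the polynomial factors in $H$ and $\chi$ are sharp. Schedules that depend on the samples lie outside the model.

# Supplemental Material

## Appendix A. Proof of Proposition 1: General Topology

Crossing the network may take order $nP$ iterations. We show that prescribing only $O(P)$ steps suffices to steer a walk to a well-chosen event. Put $\ell=7nP$.

**Lemma 3 (Rendezvous).** Each window $[a,a+\ell)$ with $a\ge0$ contains an activation $k^\star$ of $r$ with two properties.

- The forward walk from any activation before time $a+P$ enters $k^\star$ by a hold with probability at least $\sqrt\eta$.
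- The backward walk from any activation at or after time $a+\ell-P$ visits $k^\star$ with probability at least $\sqrt\eta$.

*Proof.* **Choice of the target.** Let $d_A(j)$ and $d_W(j)$ be the lengths of shortest paths from $j$ to $r$ in the two chains. Define
$$J_A(\kappa)=\#\{t:\kappa-P<t+d_A(i^t)P<\kappa\},$$
$$J_W(\kappa)=\#\{t:\kappa<t-d_W(i^t)P<\kappa+P\}.$$
Let $\kappa$ range over the $nP$ integers in $[a+3nP,a+4nP)$. Each count involves at most $2nP$ different activations in total, and each activation is counted for at most $P$ values of $\kappa$. So each count has average at most $2P$. Fix $\kappa$ with $J_A(\kappa)+J_W(\kappa)\le4P$, and let $k^\star$ be the first activation of $r$ at or after $\kappa$.

**Forward walk.** Let $n_A=|\mathcal R_A|$. Some $j^\star\in\mathcal R_A$ is activated at most $2P$ times in $[\kappa-2n_AP,\kappa)$. Put $\kappa_j=\kappa-d_A(j)P$. Consider the following itinerary, whose timing follows from (1).

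1. Follow a shortest path to $r$, arriving before $a+nP\le\kappa-2n_AP$.
2. Move freely until the first event at or after $\kappa-2n_AP$. The walk stays in the closed class $\mathcal R_A$.
3. Follow a shortest path to $j^\star$, arriving before $\kappa-n_AP<\kappa_{j^\star}$.
4. Follow a shortest path from $j^\star$ to $r$. At each node $j$ of this path, including its endpoints, hold until the first activation at or after $\kappa_j$.

Stage 4 uses at most $2P$ holds at $j^\star$. Each later node $j$ is reached at a time in $(\kappa_j-P,\kappa_j)$, so the remaining holds start at activations counted by $J_A(\kappa)$. The last hold enters $k^\star$.

We have prescribed at most $3n+2P+4P\le7P$ steps, each of conditional probability at least $\bar m$. The itinerary thus has probability at least $\bar m^{7P}=\sqrt\eta$.

**Backward walk.** Since $a+\ell-1\ge\kappa+3nP$, the same construction applies with time reflected about $\kappa$, using $\mathcal R_W$, $d_W$ and $J_W$. All times involved exceed $P$, so the walk does not terminate. It finishes by holding at $r$ from an activation after $\kappa$ down to one at or before $\kappa$. It therefore visits $k^\star$. ∎

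Fix $-1\le t<k$. Consider two forward walks started at times at most $t$, or two backward walks started at times at least $k$. Run them independently through consecutive windows of length $\ell$ inside $(t,k)$. Merge them once both visit the event $k^\star$ of the same window.

By (1), Lemma 3 applies when a walk first enters a window. So each window succeeds with conditional probability at least $\eta$. The probability that no window succeeds is at most
$$(1-\eta)^{\lfloor(k-t-1)/\ell\rfloor}\lesssim e^{-5(k-t)/\tau}.\tag{6}$$

For backward walks, (6) shows that $\psi_t=\lim_l\Psi(l,t)$ and $y^0=\lim_l\pi(l)$ exist. For $l\ge k>t$ it gives
$$|\Psi(l,t)-\psi_t|\lesssim e^{-5(k-t)/\tau},\qquad\|\pi(l)-y^0\|\lesssim R_0e^{-5k/\tau}.$$
Summing over $t$ proves (P2) with $Q=\tau$.

For forward walks, set $\xi_k=\Phi(k,o_r)$. Then (6) gives $|\Phi(k,o_j)-\xi_k|\lesssim e^{-5k/\tau}$. Since $s^+-s\le T\le\tau$, it also gives $|c_1(k,s)|\lesssim e^{-5(k-s)/\tau}$, a bound that is trivial when $s<k\le s^+$. As $\sum_{s\in\mathcal E_j}c_1(k,s)=\Phi(k,o_j)$, the required parts of (P3) hold with $V=\tau$.

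Finally, every interval of $\tau$ iterations contains an event $k^\star$, and $\psi_{k^\star},\xi_{k^\star}\ge\sqrt\eta$ by Lemma 3. This proves (P1). ∎

## Appendix B. Proof of Proposition 1: Single Root

Set $\psi_k=\xi_k=\mathbb 1\{i^k=r\}$ and $y^0=x_r^0$. Then (P1) follows from the definitions of $\underline b$ and $\bar b$.

We generate each walk from an infinite trajectory of its chain. Let $\theta$ be the number of steps this trajectory takes to reach $r$. Markov's inequality and the Markov property give $\Pr(\theta>2Ha)\le2^{-a}$ for integers $a\ge0$. Hence $\mathbb Ee^{\theta/(4H)}\le10$. Since $4P/\tau=1/(8H)$,
$$\mathbb Ee^{4(\theta+1)P/\tau}\lesssim1,\qquad\mathbb E\big[(\theta+1)e^{4(\theta+1)P/\tau}\big]\lesssim H.\tag{7}$$

**Proof of (P2).** Once the backward walk is at an activation of $r$, it visits all earlier activations of $r$ and ends with value $x_r^0$. By (1), a different terminal value requires $\theta P>k$. By (7), this has probability $\lesssim e^{-k/\tau}$.

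Now compare the set of times below $k$ visited by the walk with the set of activations of $r$ below $k$. They differ only within $[k-\theta P,k)$, and in at most $\theta+\bar b\lceil\theta P/T\rceil$ elements. The sum in (P2) is therefore
$$\lesssim(\bar bP/T)\,\mathbb E[\theta e^{\theta P/\tau}]\lesssim\bar bHP/T\lesssim Q.$$

**Proof of (P3) for $c_1$.** Drive the forward walks from all activations $s$ of $j$ by the *same* trajectory of the $A$-chain. Let $t_a(s)$ be the time after $a$ steps. Holds and jumps along a given edge preserve order, so $t_a(s)$ is nondecreasing in $s$.

Consider a maximal run of the trajectory at node $i^k$, from step $a$ to step $a'$. The indicator that the walk from $s$ enters $k$ by a hold during this run is
$$\mathbb 1\{t_a(s)<k\}-\mathbb 1\{t_{a'}(s)<k\}.$$
If $i^k=r$, then $a'=\infty$ and the second term is absent. Each term is monotone in $s$, so it changes between $s$ and $s^+$ for at most one $s$. Its step index is at most $\theta$, so such a change requires $k\le s^++\theta P\le s+(\theta+1)P$.

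Let $J$ be the number of runs at $i^k$. Since $c_1(k,o_j)=\mathbb 1\{k=o_j^+\}$, we obtain
$$\sum_{s\in\mathcal E_j}|c_1(k,s)|e^{4(k-s)/\tau}\le e^{4T/\tau}+2\,\mathbb E\big[Je^{4(\theta+1)P/\tau}\big].$$
We always have $J\le\theta+1$, and $J\le1$ in the acyclic case. By (7), the right side is $\lesssim V$.

Finally, the walk from $o_j$ reaches an activation of $r$ before time $(\theta+1)P$ and holds from then on. Hence
$$\Big|\sum_{s\in\mathcal E_j}c_1(k,s)-\xi_k\Big|=|\Phi(k,o_j)-\xi_k|\le\Pr\big((\theta+1)P>k\big)\lesssim e^{-k/\tau}.\quad∎$$

## Appendix C. Proof of Lemma 2

All second moments are finite by induction. Put
$$U_k=\max_{0\le t\le k}e^{-(k-t)/\tau}\|u^t\|_{\mathbb E},\qquad I_k=VS_0e^{-k/\tau}.$$
Then $U_t\le e^{(k-t)/\tau}U_k$ for $t\le k$. Also $Q,V\ge1$ and $\alpha\le c_0\omega\le1$.

**Bounding the displacements.** Split $[t,k)$ into intervals of length at most $\tau$ and use (P1). This gives
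$$\|y^k-y^t\|_{\mathbb E}\lesssim\gamma QU_ke^{(k-t)/\tau}.\tag{8}$$
Lemma 1 and (P2) give
$$\|x_i^k-y^k\|_{\mathbb E}\lesssim R_0e^{-k/\tau}+\gamma QU_k.\tag{9}$$
Consequently, for $s\in\mathcal E_j$ with $s<k$,
$$\|x_j^{s+1}-y^k\|_{\mathbb E}\lesssim(R_0e^{-k/\tau}+\gamma QU_k)e^{(k-s)/\tau}.$$
Taking $t=0$ in (8) also gives $\sum_j\|\nabla f_j(y^k)\|_{\mathbb E}\lesssim S_0+L\gamma QU_ke^{k/\tau}$.

**Bounding the direction.** Write $u^k=\xi_k\nabla F(y^k)+B^k+\nu^k$, where $\nu^k=\sum_sc(k,s)\epsilon^s$ and
$$B^k=\sum_j\sum_{s\in\mathcal E_j}c(k,s)\big(\nabla f_j(x_j^{s+1})-\nabla f_j(y^k)\big)+\sum_j\Big(\sum_{s\in\mathcal E_j}c(k,s)-\xi_k\Big)\nabla f_j(y^k).$$
The preceding bounds and (P3) control $B^k$. The $\epsilon^s$ are orthogonal, and (P3) gives $\sum_{s<t}c(k,s)^2\lesssim n\beta V^2e^{-4(k-t)/\tau}$. Thus, for $t\le k$,
$$\|B^k\|_{\mathbb E}\lesssim I_k+\alpha U_k,\qquad\Big\|\sum_{s<t}c(k,s)\epsilon^s\Big\|_{\mathbb E}\lesssim\Sigma e^{-2(k-t)/\tau}.\tag{10}$$

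It follows that $\|u^t\|_{\mathbb E}\le G_t+C(I_t+\alpha U_t+\Sigma)$. By (8), $G_t\le G_k+C\alpha U_ke^{(k-t)/\tau}$. Multiplying by $e^{-(k-t)/\tau}$ and maximizing over $t\le k$ gives $U_k\le G_k+C(I_k+\Sigma+\alpha U_k)$. For small $c_0$ we conclude that
$$U_k\lesssim G_k+\Sigma+I_k.\tag{11}$$

**Bounding the noise correlation.** The point $y^0$ is deterministic. The difference $\nabla F(y^{t+1})-\nabla F(y^t)$ depends only on samples of events $s<t$. Hence, by (10) and (P1),
$$\begin{aligned}|\mathbb E\langle\nabla F(y^k),\nu^k\rangle|&=\Big|\sum_{t<k}\mathbb E\Big\langle\nabla F(y^{t+1})-\nabla F(y^t),\sum_{s<t}c(k,s)\epsilon^s\Big\rangle\Big|\\&\lesssim L\gamma U_k\Sigma\sum_{t<k}\psi_te^{-(k-t)/\tau}\lesssim\alpha U_k\Sigma.\end{aligned}\tag{12}$$

**Descent over a block.** Fix $m$ and write $G=G_{m\tau}$, $I=I_{m\tau}$ and $\Gamma=G+\Sigma+I$. For $k$ in block $m$, (8) gives $|G_k-G|\lesssim\alpha U_k$. Insert this in (11) and decrease $c_0$ if necessary. Then
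$$U_k\lesssim\Gamma,\qquad|G_k-G|\lesssim\alpha\Gamma.$$
By (8) and (9), $L\|x_i^k-y^{m\tau}\|_{\mathbb E}\lesssim S_0e^{-m}+\alpha\Gamma/V$, which implies (4).

Smoothness, (10), (12) and $L\gamma\psi_k\le\alpha$ yield
$$\begin{aligned}\mathbb EF(y^{k+1})-\mathbb EF(y^k)&\le-\gamma\psi_k\xi_kG_k^2+C\gamma\psi_k\big(G_k(I_k+\alpha U_k)+\alpha U_k\Sigma+\alpha U_k^2\big)\\&\le-\gamma\psi_k\xi_kG^2+C\gamma\psi_k(GI+\alpha\Gamma^2).\end{aligned}$$
Sum over the block and apply (P1). Use $CGI\le\omega G^2/4+C^2I^2/\omega$ and $\Gamma^2\le3(G^2+\Sigma^2+I^2)$. Choosing $c_0$ with $3Cc_0\le1/4$ gives (3). ∎

## Appendix D. Proof of Theorem 3

### Part (i)

Let nodes $1,2,3$ form a ring with $w_{ii}=\bar m$ and $w_{13}=w_{21}=w_{32}=1-\bar m$. For $i>3$ let $w_{ii}=w_{i1}=1/2$. Put $A=W^\top$.

Take $p=1$, $f_i\equiv0$, $L=1$, $\sigma=0$ and $x_i^0=v_i^0=\mathbb 1\{i=3\}$. Then (5) says that $\sum_k\mathcal M^k\le\Lambda$. All values stay in $[0,1]$. If a ring node reads the same value in $N+1$ consecutive activations, its $x$ and $v$ both end within $\bar m^N$ of that value.

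Let $M=\lfloor(T-n)/3\rfloor\ge T/12$. Repeat the following cycle, which has length at most $T$: activate nodes $1,3,2$ in this order, each $M+1$ times in a row, and then every other node once.

- If $D<T$, use zero delays, call each burst a *stage*, and set $N=M$. Exact copying would give $(0,0,1)\to(1,0,1)\to(1,0,0)\to(1,1,0)$. The last triple is the complement of the first, so the three values would never agree.
- If $D\ge T$, a stage consists of $\lfloor D/T\rfloor$ cycles in which all reads refer to the start of the stage. Set $N=M\lfloor D/T\rfloor$. Exact copying would rotate the three values.

In both cases $N\ge(T+D)/36$. After $t$ stages, the deviation from exact copying is at most $t\bar m^N$. For every integer $0\le t\le\bar m^{-N}/4$, two nodes therefore differ by at least $1/2$, so $\mathcal M^k\ge1/16$ at that moment. Summing gives $\Lambda\ge\bar m^{-N}/64$. ∎

### Part (ii)

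Constants may now depend on $(W,A)$. There are three cases:

- **Case I:** $\mathcal R_W=\{r\}$ and $|\mathcal R_A|\ge2$.
- **Case II:** $\mathcal R_A=\{r\}$ and $|\mathcal R_W|\ge2$.
- **Case III:** both root sets have at least two elements.

All diagonal weights are below one, except $w_{rr}$ in Case I and $a_{rr}$ in Case II.

**Instance and schedule.** Fix $j\ne r$. Let $f_j(x)=x^2/2$ and $f_i\equiv0$ for $i\ne j$. Round $t\ge1$ consists of $M=\lfloor D/(3n)\rfloor$ round-robin sweeps. In round $t$, all reads refer to the end of round $t-2$, with two exceptions:

- In Case I, $v_r$ is read from the end of round $t-1$.
- In Case II, node $r$ reads the running sums from the end of round $t-1$.

In Cases I and III, take $x_i^0=v_i^0=1$, and let rounds $-1$ and $0$ denote the initial values. In Case II, take $x_i^0=1$ and $v_i^0=0$. There round $-1$ denotes the initial values, and round $0$ is one sweep that reads them. Assumption 3 holds in all cases.

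**The limiting round map.** Let $\tilde W$ and $\tilde A$ have zero diagonals and off-diagonal entries $\tilde w_{il}=w_{il}/(1-w_{ii})$ and $\tilde a_{li}=a_{li}/(1-a_{ii})$. Set row $r$ of $\tilde W$ to zero in Case I, and column $r$ of $\tilde A$ to zero in Case II. Put $\varrho_i=\sum_{l\ne i}\rho_{li}$, so that $\rho_{li}=\tilde a_{li}\varrho_i$.

During a round, node $i$ has fixed inputs $\hat v_i=\sum_l\tilde w_{il}v_l$ and $\hat\varrho_i=\sum_l\tilde a_{il}\varrho_l$, formed from the values it reads. The identity $z_i=f_i'(x_i)+\sum_l\tilde\rho_{il}-\varrho_i$ is preserved by the algorithm. So an activation performs, in order,
$$v_i\leftarrow x_i-\gamma z_i,\qquad x_i\leftarrow w_{ii}v_i+(1-w_{ii})\hat v_i,$$
$$z_i\leftarrow a_{ii}\big(f_i'(x_i)+\hat\varrho_i-\varrho_i\big),\qquad\varrho_i\leftarrow a_{ii}\varrho_i+(1-a_{ii})\big(f_i'(x_i)+\hat\varrho_i\big).$$
At $\gamma=0$, the linear part of this map has eigenvalues $w_{ii},a_{ii},0,0$. If $w_{ii},a_{ii}<1$, its iterates thus converge geometrically, uniformly for small $\gamma$, to
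$$z_i=0,\qquad x_i=v_i=\hat v_i,\qquad\varrho_i=\hat\varrho_i+f_i'(x_i).\tag{13}$$

At the exceptional node $r$ we have $f_r'=0$, and the limits follow by summing geometric series. Write $(t)$ for values at the end of round $t$. In Case I, with $\phi=a_{rr}/(1-a_{rr})$, the limit has $z_r=0$, $\varrho_r=\hat\varrho_r$ and
$$x_r(t)=v_r(t)=x_r(t-1)-\gamma z_r(t-1)-\gamma\phi\big(\varrho_r(t)-\varrho_r(t-1)\big).$$
In Case II we omit the coordinate $\varrho_r\equiv0$. With $\phi=1/(1-w_{rr})$, the limit is
$$z_r=\hat\varrho_r,\qquad v_r=\hat v_r-\gamma\phi z_r,\qquad x_r=v_r+\gamma z_r.$$

Let $s_t=(x(t),z(t),v(t),\varrho(t),v(t-1),\varrho(t-1))$. We have shown that $s_t=\mathcal T_M(\gamma)s_{t-1}$ for a matrix satisfying
$$\|\mathcal T_M(\gamma)-\mathcal T_\infty(\gamma)\|_1\le\varepsilon\triangleq C\vartheta_1^M\qquad(0\le\gamma\le\gamma_0).\tag{14}$$
Here $\vartheta_1<1$, and $\mathcal T_\infty$ is given by the limits above.

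**Case III.** Let $E_t$ be the largest of the numbers $|x_i-1|$ and $|v_i-1|$ at the ends of rounds up to $t$. Since $\tilde W$ is row-stochastic and $\tilde A$ is column-stochastic, (13) and (14) give
$$E_t\le E_{t-1}+\varepsilon\|s_{t-1}\|_1,\qquad\|z(t)\|_1\le\varepsilon\|s_{t-1}\|_1,$$
$$\|\varrho(t)\|_1\le\|\varrho(t-2)\|_1+1+E_{t-1}+\varepsilon\|s_{t-1}\|_1.$$
As long as $\varepsilon\sum_{t'<t}\|s_{t'}\|_1\le1/2$, we get $E_t\le1/2$ and $\|s_t\|_1\le C(t+1)$. By induction this persists for $t\le c\,\varepsilon^{-1/2}$, for some $c>0$. Each of these rounds ends with $\mathcal M^k\ge1/4$. Hence $\sum_k\mathcal M^k$ is exponentially large in $D$.

**Cases I and II.** We exhibit an unstable eigenvalue near $-1$.

*Step 1: a simple eigenvalue.* At $\gamma=0$, the $(x,v)$ variables evolve independently of $(z,\varrho)$. Apart from $0$ and $1$, the eigenvalues of $\mathcal T_\infty(0)$ are therefore the roots of
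$$\det(\lambda^2I-\tilde W)\det(\lambda^2I-\tilde A),$$
with multiplicity. One of $\tilde W,\tilde A$ describes a chain killed at $r$, so its spectral radius is below one. The other is stochastic with a unique closed class, so $1$ is a simple eigenvalue of it. Thus $-1$ is a simple eigenvalue of $\mathcal T_\infty(0)$.

*Step 2: the initial state excites it.* Consider the limiting system with $\gamma=0$. In Case I,
$$\textstyle\sum_i\varrho_i(t)=\lceil t/2\rceil=t/2+1/4-(-1)^t/4.$$
In Case II, $v_i(t)=(1+(-1)^t)/2$. Both expressions have a nonzero $(-1)^t$ term, so $s_0$ has a nonzero spectral projection at $-1$.

*Step 3: it leaves the unit disc.* For real $\lambda<-1$, put
$$X=[(I-\lambda^{-2}\tilde W)^{-1}]_{jr},\qquad Y=[(I-\lambda^{-2}\tilde A)^{-1}]_{rj}.$$
Seek a solution of the limiting system proportional to $\lambda^t$. After eliminating the other coordinates, the equations read
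$$\text{Case I:}\quad\varrho_r=Yx_j,\quad x_r=-\gamma\phi\varrho_r,\quad x_j=\lambda Xx_r,$$
$$\text{Case II:}\quad z_r=\lambda Yx_j,\quad x_j=-\gamma\phi Xz_r.$$
In each case the factor $\lambda$ comes from the exceptional reads. A nonzero solution exists whenever
$$\gamma\phi|\lambda|XY=1.\tag{15}$$

Let $\lambda\uparrow-1$. Of $X$ and $Y$, the one belonging to the killed chain tends to the probability of reaching $r$, which is one. The other, multiplied by $1-\lambda^{-2}$, tends to the stationary probability of $r$, which is positive. Hence
$$\phi|\lambda|XY=\frac{b+o(1)}{|\lambda|-1}\qquad\text{for some }b>0.$$
For small $\gamma>0$, the intermediate value theorem gives a solution of (15) with $b\gamma/2\le|\lambda|-1\le2b\gamma$.

*Step 4: finite rounds.* A simple eigenvalue and its spectral projection depend analytically on the matrix, and $s_0$ is continuous in $\gamma$. Decrease $\gamma_0$ and take $M$ large. By (14) and Steps 1–3, $\mathcal T_M(\gamma)$ has an eigenvalue of modulus at least $1+b\gamma/2-C\varepsilon$ on which $s_0$ has a nonzero projection. So $\|s_t\|$ grows exponentially whenever $2C\varepsilon/b<\gamma\le\gamma_0$.

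Suppose the $x_i^k$ were bounded. By the proof of Lemma 1, each tracker is a sum of gradient increments with coefficients in $[0,1]$. Then $z$ and $v$ would be $O(k)$ and $\varrho$ would be $O(k^2)$, a contradiction. The iterates are therefore unbounded, and so is $\mathcal M^k\ge\frac12\max_i(x_i^k)^2$.

In all three cases, the statement follows by fixing $\vartheta<1$ close enough to one and then taking $D_0$ large. ∎
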